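\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Sel}{Sel}

\begin{document}

\title{Task Recommendation with Gold Tasks: The Optimal Regret to Second Order, With and Without a Known Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A crowdsourcing platform can learn how reliable a worker is by recommending gold tasks, whose solutions are known and which earn no reward. Kang and Tay formulated this as a multi-armed bandit problem and showed that the optimal regret over $n$ time steps has order $\sqrt n$. We determine the leading constant and the next term. If the horizon is known and the best task category is unique, the optimal regret is $C\sqrt n+(D+o(1))\ln n$. The constant $C$ has a closed form, and the first term is unavoidable even if the worker's parameters are given. The constant $D$ is the value of an explicit program and measures the cost of learning these parameters. If the horizon is unknown, the optimal leading constant is $\sqrt2\,C$ and the second term is negative. For continuous non-increasing $\varphi(s)=\Theta(s^{-2})$, we prove that the regret can be kept below $\sqrt2\,C\sqrt n\,(1-2\varphi(\ln n))$ for all large $n$ if and only if the differential equation $Y''+\varphi Y=0$ is non-oscillatory. This gives the sharp bound $\sqrt2\,C\sqrt n\,(1-1/(2\ln^2n))$ and the sharp constant of every further iterated-logarithm correction. All upper bounds are attained by strategies that know none of the worker's parameters.
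\end{abstract}
}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{worker} on a crowdsourcing platform accepts some kinds of tasks more readily than others, and solves some kinds more accurately than others. The platform would like to offer tasks that will be both accepted and solved, but it usually cannot check the answers. It therefore mixes in \emph{gold} tasks, whose solutions it already has. Each gold task improves the estimate of the worker's reliability and displaces a useful task. The platform has to decide how many gold tasks to use, from which categories, and when.

Kang and Tay \cite{KT} modeled this decision as a multi-armed bandit (MAB) problem whose arms are task categories. The reward of a non-gold task is not observed, and it is reduced by a multiple of the variance of the current reliability estimate. Their main result is that the optimal regret over $n$ time steps has order $\sqrt n$. It consists of a lower bound and three strategies with regret $O(\sqrt n)$. The constants in these bounds do not match, and to our knowledge no sharper bounds for this model have appeared since.

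Other MAB models of crowdsourcing treat budgets \cite{TT}, heterogeneous tasks \cite{ZMS}, and workers who improve with experience \cite{HLX}. Bandits in which a reward is seen only on request or for a fee are studied in \cite{Seldin,Krueger,Merlis}. The papers \cite{QR,Kanarios,HK} weigh the cost of sampling against the quality of a final choice of arm, and \cite{QR,Kanarios} obtain sharp logarithmic rates. In these sampling problems, an observation is useful only for choosing an arm. In the model of \cite{KT}, it also raises all later rewards from the observed arm, so gold tasks are needed long after the best arm has been found.

In this paper, we determine the optimal regret in the model of \cite{KT} to second order. Let $\mu_*$ be the mean reward of the best category, $\sigma_*^2$ the variance of the correctness of an answer in that category, and $\beta$ the weight of the variance penalty. Let $C=2\sqrt{\beta\sigma_*^2\mu_*}$. We prove the following.
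\begin{enumerate}
\item Every strategy has regret at least $C\sqrt n-O(1)$ (Theorem~\ref{thm:first}). A strategy that knows $n$ attains $C\sqrt n+O(\ln^2n)$ on every instance, including those with several best categories (Theorem~\ref{thm:TC}). The constant $C$ is strictly larger than the one in the lower bound of \cite{KT}.
\item If the best category is unique, the same strategy attains $C\sqrt n+(D+o(1))\ln n$, with $D$ given in \eqref{D}. No strategy whose regret is at most $C\sqrt n+n^{o(1)}$ on all such instances has a smaller coefficient of $\ln n$ on any of them (Theorem~\ref{thm:log}).
\item For strategies that do not know $n$, we give a necessary and sufficient condition for a regret bound at the critical scale to be attainable (Theorems~\ref{thm:osc} and \ref{thm:ST}). It yields the expansion
\[
\sqrt2\,C\sqrt n\left(1-\frac1{2(\ln n)^2}-\frac1{2(\ln n\,\ln\ln n)^2}-\cdots\right).
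\]
Every finite truncation of this expansion is attainable for all large $n$, and its last coefficient cannot be improved (Corollary~\ref{cor:logs}).
\end{enumerate}

Several of our tools are borrowed. The logarithmic lower bound uses the change of measure of Lai and Robbins \cite{LR} and Graves and Lai \cite{GL}, in the form given in \cite{GMS}. Our first strategy follows the pattern of pilot sample, planned test and fallback from \cite{LS,DM}. It samples the leading arm heavily before testing the others, as in \cite{Jin}, and estimates its final sample size as in sequential point estimation \cite{Robbins}. In a scalar control problem with a similar cost structure, Gradina \cite{Gradina} found the sharp fixed-horizon constant and showed that probing at rate $1/\sqrt t$ loses a factor $\sqrt2$. We show that in the present model this factor is necessary for every strategy that does not know the horizon, and we determine the correction to it. The Riccati substitution and the oscillation criteria that we use are classical \cite{Kneser,Hille,Hartman48,Hartman}.

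Section~\ref{sec:model} states the model. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:strategies} gives the strategies that match them. Section~\ref{sec:eval} compares the constants with those of \cite{KT}, and Section~\ref{sec:conclusion} concludes.

\emph{Notations:} We write $\kl(r,r')=r\ln\frac r{r'}+(1-r)\ln\frac{1-r}{1-r'}$, $x^+=\max\{x,0\}$, and $\E[Z;F]=\E[Z\mathbf 1_F]$. Terms written with $O(\cdot)$, $o(\cdot)$ and $\Theta(\cdot)$ obey deterministic bounds. These bounds, and the meaning of ``large'', may depend on the instance, on $\beta$, and on the function $\varphi$ introduced below.

\section{System Model}\label{sec:model}

There are $K\ge2$ task categories, or arms. An \emph{instance} assigns to each arm $k$ a pair $\theta_k=(p_k,q_k)\in(0,1)^2$. At each time step, the platform recommends a gold or a non-gold task from one arm. Independently of the past, the worker accepts a task from arm $k$ with probability $q_k$, and solves an accepted task correctly with probability $p_k$.

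Let $N_k(t)$ and $M_k(t)$ be the numbers of gold and non-gold tasks recommended from arm $k$ in the first $t$ time steps. Let $g_k(t)$ be the number of gold tasks from arm $k$ completed by then. As in \cite{KT}, one gold task per arm is completed beforehand, so $g_k(0)=1$. Since acceptance is independent of the past,
\begin{align}\label{wald}
\E g_k(t)=1+q_k\E N_k(t).
\end{align}

Fix a known weight $\beta>0$, and let
\[
\mu_k=p_kq_k,\qquad \sigma_k^2=p_k(1-p_k),\qquad b_k=\beta(1-p_k),\qquad \omega_k=q_k(1-p_k).
\]
The arms maximizing $\mu_k$ are called \emph{best}. Among the best arms with the least $\sigma_k^2$, let $*$ be the one with the smallest index. Put $\Delta_k=\mu_*-\mu_k$ and
\begin{align}\label{C}
a=\frac{b_*}{q_*}=\frac{\beta\sigma_*^2}{\mu_*}=\frac{\beta\omega_*}{q_*^2},\qquad C=2\mu_*\sqrt a=2\sqrt{\beta\sigma_*^2\mu_*}.
\end{align}

A gold task earns nothing. A non-gold task from arm $k$ at time $t$ has expected reward $q_k(p_k-\beta\sigma_k^2/g_k(t-1))^+$, which is the reward given by \cite[eq.~(3)]{KT} and used in all the proofs there. The regret $R(n)$ is $n\mu_*$ minus the expected cumulative reward. Equivalently, it is the expected sum over $t\le n$ of the \emph{losses}
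\begin{align}\label{loss}
\mu_*\quad\text{for a gold task},\qquad
\Delta_k+\mu_k\min\Big\{1,\frac{b_k}{g_k(t-1)}\Big\}\quad\text{for a non-gold task from arm }k.
\end{align}
All losses lie in $[0,1]$.

After a gold task, the platform sees whether it was accepted and, if so, whether it was solved. It never sees whether a non-gold task was solved. We set $\iota=1$ if it records whether non-gold tasks are accepted, and $\iota=0$ if it does not. The strategies of \cite{KT} work with $\iota=0$. Our results cover both cases.

A strategy chooses each task from past observations, possibly at random. It may depend on the horizon $n$. If it does not, we call it an \emph{anytime} strategy.

\section{Optimal Regret Expansion}\label{sec:lower}

In this section, we prove lower bounds for the leading term, for the second term with a known horizon, and for anytime strategies.

\subsection{The Leading Term}

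Let $\delta_0$ be the least element of $\{1\}\cup\{\Delta_k/\mu_*:\Delta_k>0\}$, and define
\[
c_0=\frac a{\delta_0}+\sum_k\frac1{q_k},\qquad \Gamma(t)=c_0+\sum_k\E N_k(t).
\]
The regret of any strategy can be bounded in terms of the deterministic sequence $\Gamma$.

\begin{Theorem}\label{thm:first}
For every instance, every $n$, and every strategy, even one that knows the instance,
\begin{align}
\frac{R(n)}{\mu_*}&\ge\Gamma(n)+\frac{an}{\Gamma(n)}-c_0-2a,\label{red1}\\
\frac{R(n)}{\mu_*}&\ge\Gamma(n)+\sum_{t=1}^n\frac a{\Gamma(t-1)}-c_0-aK(1+\ln n).\label{red2}
\end{align}
In particular, $R(n)\ge C\sqrt n-\mu_*(c_0+2a)$.
\end{Theorem}
\begin{IEEEproof}
Let $W(t)=a/\delta_0+\sum_kg_k(t)/q_k$. This process is non-decreasing, and $\E W(t)=\Gamma(t)$ by \eqref{wald}.

We claim that a non-gold task from any arm $k$ at time $t$ has loss at least $\mu_*a/W(t-1)$. If $\Delta_k>0$, this follows from $a/W\le\delta_0\le\Delta_k/\mu_*$. If $\Delta_k=0$, then $b_k/q_k=\beta\sigma_k^2/\mu_*\ge a$, so $b_k/g_k\ge aq_k/g_k\ge a/W$. Also $1\ge a/W$, and the claim follows from \eqref{loss}.

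For random variables $M\in[0,n]$ and $W>0$, the Cauchy--Schwarz inequality gives $(\E M)^2\le\E[M/W]\,\E[MW]\le n\,\E[M/W]\,\E W$. Since $(\E M)^2\ge2n\E M-n^2$, we obtain
\begin{align}\label{CS}
\E\Big[\frac MW\Big]\ge\frac{2\E M-n}{\E W}.
\end{align}
Let $N=\sum_kN_k(n)$. By the claim and \eqref{CS},
\[
\frac{R(n)}{\mu_*}\ge\E N+a\,\E\Big[\frac{n-N}{W(n)}\Big]\ge\E N+a\,\frac{n-2\E N}{\Gamma(n)}.
\]
As $\E N=\Gamma(n)-c_0$, this proves \eqref{red1}. The last assertion of the theorem follows from $\Gamma+an/\Gamma\ge2\sqrt{an}$.

The claim also gives
\[
\frac{R(n)}{\mu_*}\ge\E N+\sum_{t=1}^n\E\frac a{W(t-1)}-\E\sum_{\substack{t\le n\\ \text{gold}}}\frac a{W(t-1)}.
\]
By Jensen's inequality, $\E[a/W(t-1)]\ge a/\Gamma(t-1)$. Since $W\ge g_k/q_k$, the subtracted term is at most
\[
a\sum_k\E\sum_{\substack{t\le n\\ \text{gold from }k}}\frac{q_k}{g_k(t-1)}
=a\sum_k\E\sum_{\substack{t\le n\\ \text{accepted gold from }k}}\frac1{g_k(t-1)}
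\le aK\sum_{i=1}^n\frac1i .
\]
This proves \eqref{red2}.
\end{IEEEproof}

\subsection{Known Horizon}

For $\theta=(p,q)$ and $\theta'=(p',q')$ in $(0,1)^2$, let
\[
I(x,y;\theta,\theta')=(x+\iota y)\kl(q,q')+xq\kl(p,p').
\]
This is the information that $x$ gold and $y$ non-gold tasks from an arm with parameter $\theta$ provide against $\theta'$. For $pq<\nu<1$, let $\cA(\nu)=\{\theta'\in(0,1)^2:p'q'\ge\nu\}$ and
\begin{align}\label{program}
d(\theta,\nu)=\min\big\{\nu x+(\nu-pq)y\ :\ x,y\ge0,\ \ I(x,y;\theta,\theta')\ge1\text{ for all }\theta'\in\cA(\nu)\big\}.
\end{align}
The quantity $I(1,0;\theta,\theta')$ is the divergence between two laws on the outcomes ``rejected'', ``wrong'' and ``correct''. By merging the first two outcomes, we see that it is at least $\kl(pq,\nu)$ on $\cA(\nu)$. Equality holds when ``correct'' has probability $\nu$ and the other two probabilities keep their ratio. Hence $(1/\kl(pq,\nu),0)$ is feasible, and it is the unique minimizer if $\iota=0$. The minimum also exists if $\iota=1$, because the feasible set is closed and both cost coefficients are positive.

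For an instance with a unique best arm, define
\begin{align}\label{D}
D=\sum_{k\ne*}d(\theta_k,\mu_*),\qquad\text{so that}\qquad D=\sum_{k\ne*}\frac{\mu_*}{\kl(\mu_k,\mu_*)}\quad\text{if }\iota=0.
\end{align}
A strategy tailored to one instance has nothing to learn there. As in \cite{LR}, the next bound therefore concerns strategies that do well on all instances.

\begin{Theorem}\label{thm:log}
Let $\gamma\in(0,1)$. Suppose that a strategy has $R(n)\le C\sqrt n+O(n^\gamma)$ on every instance with a unique best arm. Then on every such instance,
\[
\liminf_{n\to\infty}\frac{R(n)-C\sqrt n}{\ln n}\ge(1-\gamma)D.
\]
If the hypothesis holds for all $\gamma\in(0,1)$, then $R(n)\ge C\sqrt n+(D-o(1))\ln n$.
\end{Theorem}
\begin{IEEEproof}
We first separate the cost of the other arms from the leading term. Write $N_k=N_k(n)$ and $M_k=M_k(n)$, and let
\[
V=\sum_{k\ne*}(\mu_*\E N_k+\Delta_k\E M_k),\qquad U=\sum_{k\ne*}\E[N_k+M_k]\le\frac V{\mu_*\delta_0}.
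\]
Let $W_*=(g_*(n)+b_*)/q_*$, so that $\E W_*=\E N_*+(1+b_*)/q_*$. Since $\min\{1,b/g\}\ge b/(g+b)$, each non-gold task from arm $*$ has loss at least $\mu_*a/W_*$. From \eqref{CS}, the identity $\E M_*=n-U-\E N_*$, and $M_*/W_*\ge0$, we get
\[
\E\Big[\frac{M_*}{W_*}\Big]\ge\frac{(n-2U)^+}{\E W_*}-2.
\]
Therefore,
\[
R(n)\ge V+\mu_*\Big(\E W_*+\frac{a(n-2U)^+}{\E W_*}\Big)-O(1)\ge V+C\sqrt{(n-2U)^+}-O(1).
\]
As $\sqrt{(n-2U)^+}\ge\sqrt n-2U/\sqrt n$, it follows that
\begin{align}\label{separate}
R(n)-C\sqrt n\ge\big(1-O(n^{-1/2})\big)V-O(1).
\end{align}
In particular, the hypothesis implies $U=O(n^\gamma)$ on every instance with a unique best arm.

Fix $k\ne*$ and $\theta'\in(0,1)^2$ with $p'q'>\mu_*$. Let $\P'$ refer to the instance in which $\theta_k$ is replaced by $\theta'$, so that $k$ is its unique best arm. Let $E=\{N_k+M_k<n/2\}$. Markov's inequality and the bound on $U$ for the two instances give $\P(E^c)=O(n^{\gamma-1})$ and $\P'(E)=O(n^{\gamma-1})$. By the chain rule, the divergence between the two laws of the history is $I(\E N_k,\E M_k;\theta_k,\theta')+O(1)$, where the last term accounts for the gold task completed beforehand. The data processing inequality then gives
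\begin{align}\label{info}
I(\E N_k,\E M_k;\theta_k,\theta')\ge\P(E)\ln\frac1{\P'(E)}-O(1)\ge(1-\gamma-o(1))\ln n.
\end{align}

By \eqref{separate}, it suffices to show that $\liminf V/\ln n\ge(1-\gamma)D$, and we may assume that this lower limit is finite. Take a subsequence that attains it and along which $(\E N_k,\E M_k)/((1-\gamma)\ln n)$ converges to some $(x_k,y_k)$ for each $k\ne*$. By \eqref{info}, $I(x_k,y_k;\theta_k,\theta')\ge1$ whenever $p'q'>\mu_*$, and by continuity this holds on all of $\cA(\mu_*)$. Thus $\mu_*x_k+\Delta_ky_k\ge d(\theta_k,\mu_*)$. Summing over $k\ne*$ completes the proof.
\end{IEEEproof}

\subsection{Unknown Horizon}

We call a positive function $\varphi$ on a half-line $[s_0,\infty)$ \emph{admissible} if it is continuous and non-increasing, and $\varphi(s)=\Theta(s^{-2})$. We associate with it the regret bound
\[
B_\varphi(n)=\sqrt2\,C\sqrt n\,\big(1-2\varphi(\ln n)\big)
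\]
and the differential equation
\begin{align}\label{ode}
Y''(s)+\varphi(s)Y(s)=0.
\end{align}
The equation is \emph{non-oscillatory} if it has a solution that is positive for all large $s$, and \emph{oscillatory} otherwise. We use the following form of Sturm's comparison theorem \cite[Ch.~XI]{Hartman}: if $\tilde\varphi\ge\varphi$ is continuous and $Y''+\tilde\varphi Y=0$ is non-oscillatory, then so is \eqref{ode}.

The next lemma turns an error of order $s^{-3}$ in a Riccati inequality into a margin of larger order. It is used in both the lower and the upper bound.

\begin{Lemma}\label{lem:riccati}
Let $\varphi$ be admissible, and let $v$ be a positive $C^1$ function on a half-line with $v'+v^2+\varphi\le O(s^{-3})$. Then $v=O(1/s)$, and there is $\delta\in(0,1/2]$ such that $w(s)=v(s)+s^{\delta-2}$ satisfies
\begin{align}\label{margin}
w'+w^2+\varphi\le-\tfrac\delta2s^{\delta-3}\qquad\text{for all large }s.
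\end{align}
\end{Lemma}
\begin{IEEEproof}
Choose $\delta\in(0,1/2]$ with $s^2\varphi(s)\ge3\delta$ for large $s$. Then $z=sv$ satisfies $sz'\le z-z^2-2\delta$ for large $s$. Whenever $z\ge1-\delta$, we have $z-z^2\le\delta$ and hence $z'\le-\delta/s$. Since $\int^\infty ds/s=\infty$, the function $z$ falls below $1-\delta$ and stays there. For large $s$, we then have
\[
w'+w^2+\varphi\le O(s^{-3})+(\delta-2)s^{\delta-3}+2(1-\delta)s^{\delta-3}+s^{2\delta-4}=-\delta s^{\delta-3}+O(s^{-3}),
\]
which gives \eqref{margin}.
\end{IEEEproof}

\begin{Theorem}\label{thm:osc}
Suppose that $\varphi$ is admissible and \eqref{ode} is oscillatory. Then on every instance, every anytime strategy, even one that knows the instance, has $R(n)>B_\varphi(n)$ for infinitely many $n$.
\end{Theorem}
\begin{IEEEproof}
We assume that $R(n)\le B_\varphi(n)$ for all large $n$, and show that \eqref{ode} is non-oscillatory. For an anytime strategy, the sequence $\Gamma$ does not depend on the horizon. Extend it to $[0,\infty)$ by linear interpolation. It is non-decreasing, $1$-Lipschitz and at least $a$. Applying \eqref{red2} at $n=\lfloor t\rfloor$, and using that $B_\varphi$ is eventually increasing, we obtain for all large real $t$,
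\begin{align}\label{cont}
\Gamma(t)+\int_0^t\frac{a\,du}{\Gamma(u)}\le2\sqrt{2at}\,\big(1-2\varphi(\ln t)\big)+O(\ln t).
\end{align}
With $t=e^s$, define the positive functions
\[
h(s)=\frac{\Gamma(t)}{\sqrt{2at}},\qquad\lambda(s)=\frac1{\sqrt{2at}}\int_0^t\frac{a\,du}{\Gamma(u)}.
\]
Then $\lambda$ is $C^1$ and $2\lambda'=1/h-\lambda$. Let $\varphi_1(s)=\varphi(s)-s^{-3}$. For large $s$, we have $\varphi_1>0$, and \eqref{cont} gives $h+\lambda\le2-4\varphi_1$.

Put $v=(1-\lambda)/2$. Then $v<1/2$ and $0<h\le1+2v-4\varphi_1$, so $|v|<1/2$. Moreover,
\begin{align}\label{abel}
v'=\frac14\Big(1-2v-\frac1h\Big)\le-\frac{v^2+\varphi_1(1-2v)}{1+2v-4\varphi_1}\le-\frac{v^2+\varphi_1(1-2v)}{1+2v}<-\frac{v^2}2.
\end{align}
Thus $v$ is bounded and strictly decreasing. Its limit must be $0$, since otherwise $v'$ would stay below a negative constant. Hence $v>0$ and $(1/v)'>1/2$, which gives $v=O(1/s)$. Substituting this into the second inequality of \eqref{abel}, we find that $v'+v^2+\varphi\le O(s^{-3})$.

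Lemma~\ref{lem:riccati} now provides a $C^1$ function $w$ with $\tilde\varphi:=-w'-w^2\ge\varphi$ for large $s$. The positive function $Y=\exp\int w$ solves $Y''+\tilde\varphi Y=0$. By Sturm's comparison theorem, \eqref{ode} is non-oscillatory.
\end{IEEEproof}

\section{Second-Order Optimal Strategies}\label{sec:strategies}

We now give two strategies that match these bounds. They use the same estimates and the same rule for breaking ties.

A \emph{batch} is a set of $m$ gold tasks from one arm, with $m$ fixed before the first of them is recommended. From a batch, let $\hat q$ be the fraction of tasks accepted, and let $\hat p$ be the fraction of accepted tasks that are solved, or $1/2$ if none is accepted. Put $\hat\theta=(\hat p,\hat q)$, $\hat\mu=\hat p\hat q$, $\hat\sigma^2=\hat p(1-\hat p)$ and $\hat\omega=\hat q(1-\hat p)$. Note that $\hat q$, $\hat\mu$ and $\hat\omega$ are each the mean of $m$ independent Bernoulli variables.

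The batch is \emph{$\eta$-accurate} if $|\hat p-p|\le\eta$ and $|\hat q-q|\le\eta$. For $\eta\le1$, this holds if $\hat q$ and $\hat\mu$ are within $q\eta/4$ of their means, since $\hat p-p=(\hat\mu-p\hat q)/\hat q$. Hoeffding's inequality therefore gives
\begin{align}\label{hoeff}
\P(\text{the batch is not $\eta$-accurate})\le4e^{-mq^2\eta^2/8}.
\end{align}

Given one batch from each arm, let
\[
S=\Big\{k:\hat\mu_k\ge\max_i\hat\mu_i-4\eta\Big\},\qquad\Sel(\eta)=\min\Big\{k\in S:\hat\sigma_k^2\le\min_{i\in S}\hat\sigma_i^2+2\eta\Big\}.
\]
If all the batches are $\eta$-accurate, then $|\hat\mu_k-\mu_k|\le2\eta$ and $|\hat\sigma_k^2-\sigma_k^2|\le\eta$. Suppose also that $8\eta$ is smaller than every nonzero $\Delta_k$ and every nonzero $|\sigma_k^2-\sigma_*^2|$. Then $S$ is exactly the set of best arms, and $\Sel(\eta)=*$.

\subsection{Test-and-Calibrate Strategy}

The test-and-calibrate (TC) strategy is given the horizon $n\ge3$. It first identifies arm $*$, solving \eqref{program} to decide how to test the other arms. It then brings the number of completed gold tasks from that arm close to the ideal value $\sqrt{\beta\omega_*n}$. Gold tasks spent on arm $*$ during identification count toward this target, so they carry no extra cost. The strategy is stated in Algorithm~\ref{alg:TC}, and it stops whenever time $n$ is reached.

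\begin{algorithm}[!ht]
\caption{TC}\label{alg:TC}
\begin{algorithmic}[1]
\REQUIRE $L=\ln n$, $\eta=L^{-1/4}$, $m_0=\lceil L^{3/4}\rceil$, $m_1=\lceil L^2\rceil$, $m_2=\lceil\sqrt{n/L}\rceil$.
\STATE Take a batch of size $m_0$ from each arm $k$, giving $\hat\theta_k$ and $\hat\mu_k$. Let $j$ maximize $\hat\mu_k$.
\STATE Take a new batch of size $m_1$ from arm $j$. Let $\nu$ be its estimate of $\mu_j$ minus $2\eta$.
\STATE If $\hat\theta_k\notin(0,1)^2$ or $\hat\mu_k\ge\nu$ for some $k\ne j$, go to Step 5. Otherwise, let $(x_k,y_k)$ attain $d(\hat\theta_k,\nu)$ for each $k\ne j$. If some $x_k+y_k>L$, go to Step 5.
\STATE From each arm $k\ne j$, take a new batch of size $m_0+\lceil(1+\sqrt\eta)x_kL\rceil$, followed by $\lceil(1+\sqrt\eta)y_kL\rceil$ non-gold tasks (there are none if $\iota=0$). Let $u_k$ be the total number of these tasks and $\tilde q_k$ the fraction accepted. Let $u_k'$ be the number of accepted gold tasks among them and $\tilde p_k$ the batch estimate of $p_k$. Compute
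\[
Z_k=\inf_{\theta'\in\cA(\nu)}\big\{u_k\kl(\tilde q_k,q')+u_k'\kl(\tilde p_k,p')\big\}.
\]
If $Z_k\ge L+2\ln(u_k+1)$ for all $k\ne j$, set $\hat k=j$ and go to Step 6.
\STATE Take a new batch of size $m_1$ from each arm, and use these batches to set $\hat k=\Sel(\eta)$.
\STATE Take a new batch of size $m_2$ from arm $\hat k$, giving $\hat\omega$. Let $\hat g=\lceil\sqrt{\beta\hat\omega n}\rceil$. Recommend gold tasks from arm $\hat k$ until $g_{\hat k}\ge\hat g$, and non-gold tasks from it afterwards.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:TC}
On every instance, TC has $R(n)\le C\sqrt n+O(\ln^2n)$. On every instance with a unique best arm, it has
\[
R(n)=C\sqrt n+(D+o(1))\ln n.
\]
\end{Theorem}

The proof uses the following facts.

\begin{Lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] If $\tilde r$ is the mean of $m$ independent Bernoulli variables with mean $r\in(0,1)$, then $\E e^{m\kl(\tilde r,r)}\le m+1$.
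\item[(b)] Let $r,\tilde r$ lie in a fixed interval $[\rho,1-\rho]$ with $\rho>0$, and let $|r-\tilde r|\le\xi\le\rho$. Then $\kl(\tilde r,r')\ge(1-\xi/\rho)\kl(r,r')-O(\xi)$, uniformly in $r'\in(0,1)$.
\item[(c)] The function $d(\theta,\nu)$ is upper semicontinuous.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
(a) The expectation equals $\sum_{i=0}^m\binom mi(i/m)^i(1-i/m)^{m-i}$, and each term is at most $1$.

(b) Let $H$ be the binary entropy, so that $\kl(r,r')+H(r)=r\ln\frac1{r'}+(1-r)\ln\frac1{1-r'}$. Replacing $r$ by $\tilde r$ multiplies each of the two terms on the right by at least $1-\xi/\rho$. The claim follows because $H$ is bounded and Lipschitz on $[\rho,1-\rho]$.

(c) Let $(x^\circ,y^\circ)$ attain $d(\theta,\nu)$, let $\rho>0$, and put $(x,y)=(1+\rho)(x^\circ+\rho,y^\circ)$. As $\rho$ is arbitrary, it suffices to show that $(x,y)$ is feasible for all parameters near $(\theta,\nu)$. If it is not, there are $(\theta^{(i)},\nu^{(i)})\to(\theta,\nu)$ and $\vartheta^{(i)}\in\cA(\nu^{(i)})$ with $I(x,y;\theta^{(i)},\vartheta^{(i)})<1$. Since $x>0$, both divergences in $I$ are bounded along this sequence, so the points $\vartheta^{(i)}$ stay in a compact subset of $(0,1)^2$. A limit point $\vartheta$ lies in $\cA(\nu)$ and has $I(x,y;\theta,\vartheta)\le1$. But the feasibility of $(x^\circ,y^\circ)$ gives $I(x,y;\theta,\vartheta)\ge1+\rho$, a contradiction.
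\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:TC}]
Steps 1--5 always take $O(L^2)$ time steps. We take $n$ large, so that these steps and the batch in Step 6 end before time $n$. The proof has three parts.

\emph{The selected arm.} We show that $\P(\hat k\ne*)=O(1/n)$. Since $m_1\eta^2\ge L^{3/2}$, the batches in Steps 2 and 5 are $\eta$-accurate except with probability $o(1/n)$, by \eqref{hoeff}. When they are, $\nu\le\mu_j\le\mu_*$, and Step 5 returns $*$ if it is executed. An error then requires that $j\ne*$ and $Z_*\ge L+2\ln(u_*+1)$.

Condition on Steps 1--3, and suppose that $j\ne*$, $\nu\le\mu_*$, and Step 4 is reached. Then $u_*$ is fixed and $\theta_*\in\cA(\nu)$, so
\[
Z_*\le u_*\kl(\tilde q_*,q_*)+u_*'\kl(\tilde p_*,p_*).
\]
Apply Lemma~\ref{lem:tools}(a) first to $\tilde p_*$ given the acceptances, and then to $\tilde q_*$. This shows that the conditional mean of $e^{Z_*}$ is at most $(u_*+1)^2$. By Markov's inequality, $Z_*$ reaches its threshold with conditional probability at most $e^{-L}=1/n$.

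\emph{The cost of calibration.} Let $Q$ be the total loss in Steps 1--5, excluding the gold tasks from arm $*$. We show that
\begin{align}\label{calib}
R(n)\le C\sqrt n+\E Q+O(\sqrt L).
\end{align}
Let $F$ be the event that $\hat k=*$ and $|\hat\omega-\omega_*|\le\omega_*/2$. By the first part and Hoeffding's inequality, $\P(F^c)=O(1/n)$. On $F$, we have $\hat g\ge\sqrt{\beta\omega_*n/2}$, whereas only $o(\sqrt n)$ tasks have been recommended when $\hat g$ is computed. Hence on $F$, we have $g_*(n)\le\hat g$, and each non-gold task in Step 6 has loss at most $\mu_*b_*/\hat g$. By \eqref{wald}, the gold tasks from arm $*$ in all steps together have expected loss at most $\mu_*\E g_*(n)/q_*$. Bounding $g_*(n)$ and the loss in Step 6 by $n+1$ on $F^c$, we obtain
\[
R(n)\le\E Q+\mu_*\E\Big[\frac{\hat g}{q_*}+\frac{nb_*}{\hat g};F\Big]+O(1).
\]
With $g^\circ=\sqrt{\beta\omega_*n}=\sqrt{b_*q_*n}$, we have
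\[
\frac{\hat g}{q_*}+\frac{nb_*}{\hat g}=2\sqrt{an}+\frac{(\hat g-g^\circ)^2}{q_*\hat g},\qquad|\hat g-g^\circ|\le1+\sqrt{\frac{\beta n}{\omega_*}}\,|\hat\omega-\omega_*|.
\]
Since $\E[(\hat\omega-\omega_*)^2;F]\le1/m_2$, it follows that $\E[(\hat g-g^\circ)^2/\hat g;F]=O(\sqrt n/m_2)=O(\sqrt L)$. This proves \eqref{calib}. As $Q=O(L^2)$, the first assertion of the theorem follows.

\emph{The cost of identification.} Now suppose that the best arm is unique. Let $G$ be the event that all batches taken in Steps 1, 2 and 4 are $\eta$-accurate, and that every $\tilde q_k$ computed in Step 4 is within $\eta$ of $q_k$. Each of these estimates uses at least $m_0$ new tasks, and $m_0\eta^2\ge L^{1/4}$. Thus $\P(G^c)=O(e^{-cL^{1/4}})$ for some $c>0$, and $\E[Q;G^c]=o(1)$.

On $G$ and for large $n$, we have $j=*$ and $|\nu-\mu_*|\le4\eta$. Also $\hat\theta_k\in(0,1)^2$ and $\hat\mu_k<\nu$ for all $k\ne*$. By Lemma~\ref{lem:tools}(c), $d(\hat\theta_k,\nu)\le d(\theta_k,\mu_*)+o(1)$. The cost coefficients $\nu$ and $\nu-\hat\mu_k$ tend to $\mu_*>0$ and $\Delta_k>0$, so
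\begin{align}\label{plan}
x_k+y_k=O(1),\qquad\mu_*x_k+\Delta_ky_k\le d(\theta_k,\mu_*)+o(1).
\end{align}
In particular, Step 4 is executed, with $u_k=O(L)$ and
\[
u_k\ge(1+\sqrt\eta)(x_k+\iota y_k)L,\qquad u_k'\ge(1-O(\eta))(1+\sqrt\eta)\,x_k\hat q_kL.
\]
The estimates $(\tilde p_k,\tilde q_k)$ are within $2\eta$ of $\hat\theta_k$ in each coordinate. By Lemma~\ref{lem:tools}(b) and the feasibility of $(x_k,y_k)$,
\[
Z_k\ge(1-O(\eta))(1+\sqrt\eta)L\inf_{\theta'\in\cA(\nu)}I(x_k,y_k;\hat\theta_k,\theta')-O(\eta L)\ge L+L^{7/8}-O(L^{3/4}).
\]
This exceeds $L+2\ln(u_k+1)$ for large $n$, so Step 5 is skipped. The non-gold tasks from arm $k$ in Step 4 are recommended when $g_k\ge(q_k-\eta)m_0$, so each has loss $\Delta_k+O(1/m_0)$. By \eqref{plan}, we therefore have on $G$,
\[
Q\le(1+\sqrt\eta)L\sum_{k\ne*}(\mu_*x_k+\Delta_ky_k)+O(m_0+L/m_0)\le(D+o(1))L.
\]
With \eqref{calib}, this gives the upper bound in the second assertion. The lower bound follows from Theorem~\ref{thm:log}, whose hypothesis holds for every $\gamma$ by the first assertion.
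\end{IEEEproof}

\subsection{Schedule-Tracking Strategy}

The schedule-tracking (ST) strategy is an anytime strategy. It estimates the instance from a sparse sequence of gold tasks, which we call \emph{probes}. It uses further gold tasks to keep $g_*(t)$ close to $\sqrt{2\beta\omega_*}\,\psi(t)$, where the \emph{schedule} $\psi$ is a positive function that does not depend on the instance. The strategy is stated in Algorithm~\ref{alg:ST}.

\begin{algorithm}[!ht]
\caption{ST}\label{alg:ST}
\begin{algorithmic}[1]
\REQUIRE A schedule $\psi$.
\FOR{$t=1,2,\ldots$}
\IF{some arm has had fewer than $\lceil t^{1/3}\rceil$ probes}
\STATE Recommend a probe from the first such arm.
\ELSE
\STATE Treating the probes of each arm as one batch, compute $k=\Sel(t^{-1/8})$ and $\tau_t=\sqrt{2\beta\hat\omega_k}\,\psi(t)$.
\STATE Recommend a gold task from arm $k$ if $g_k(t-1)<\tau_t$, and a non-gold task from arm $k$ otherwise.
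\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:ST}
Suppose that $\varphi$ is admissible and \eqref{ode} is non-oscillatory. Then there is a schedule $\psi$, depending only on $\varphi$, such that on every instance ST has $R(n)\le B_\varphi(n)$ for all large $n$.
\end{Theorem}
\begin{IEEEproof}
\emph{Regret for a given schedule.} Let $\psi(t)=\Theta(\sqrt t)$ be eventually non-decreasing. We show that for every sufficiently large fixed integer $t_0$,
\begin{align}\label{track}
R(n)\le\frac C{\sqrt2}\Big(\psi(n)+\int_{t_0}^n\frac{dt}{2\psi(t)}\Big)+O(n^{3/8}).
\end{align}
The times and arms of the probes are deterministic. At any other time $t$, each arm has had exactly $\lceil t^{1/3}\rceil$ probes. Call such a time \emph{bad} if one of these batches is not $t^{-1/8}$-accurate. By \eqref{hoeff}, this has probability $O(e^{-ct^{1/12}})$ for some $c>0$. Let $T$ be the supremum of $t_0$ and all bad times. Then $\E T\le t_0+\sum_tt\,\P(t\text{ is bad})<\infty$.

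At every non-probe time $t>T$, the selected arm is $*$, and by \eqref{C},
\[
\tau_t=q_*\sqrt{2a}\,\psi(t)\big(1+O(t^{-1/8})\big).
\]
If a gold task is recommended at such a time, then $g_*(t)\le\tau_t+1$. After the last such gold task up to time $n$, or after time $T$ if there is none, $g_*$ grows only through probes. Since $\psi$ is non-decreasing beyond $t_0$, we get
\[
g_*(n)\le T+q_*\sqrt{2a}\,\psi(n)+O(n^{3/8}).
\]
By \eqref{wald}, the gold tasks from arm $*$ thus have expected loss at most $\mu_*\sqrt{2a}\,\psi(n)+O(n^{3/8})$. A non-gold task at time $t>T$ has loss at most
\[
\frac{\mu_*b_*}{\tau_t}=\frac{\mu_*\sqrt{2a}}{2\psi(t)}+O(t^{-5/8}).
\]
There are at most $T+K\lceil n^{1/3}\rceil$ other tasks. Adding these losses, bounding the sum over $t>t_0$ by an integral, and using $\mu_*\sqrt{2a}=C/\sqrt2$, we obtain \eqref{track}.

\emph{Choice of the schedule.} Let $Y$ be an eventually positive solution of \eqref{ode}. On a half-line, $Y$ is positive and strictly concave, so $Y'>0$ there. Hence $v=Y'/Y$ is positive and satisfies $v'+v^2+\varphi=0$. Let $w$ be given by Lemma~\ref{lem:riccati}. Then $w=O(1/s)$ and $w'=O(s^{-2})$. For large $s$, define
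\[
h(s)=1+2w(s)-4\varphi(s)-s^{-3}.
\]
Set $h=1$ for smaller $s$, and let $\psi(t)=\sqrt t\,h(\ln t)$.

For large $s$, the function $h$ is the sum of the non-decreasing function $-4\varphi$ and a function whose derivative tends to $0$. Also $h\to1$. Hence for large $s$ and all $r\ge0$, we have $h(s+r)\ge h(s)\max\{1-r/4,1/2\}\ge h(s)e^{-r/2}$. Thus $\psi$ is eventually non-decreasing, and \eqref{track} applies.

By expanding $1/h$ and using \eqref{margin}, we have for large $s$,
\[
\frac1h=1-2w+4(w^2+\varphi)+O(s^{-3})\le1-2w-4w'.
\]
Equivalently,
\[
\frac1{2\psi(t)}\le\frac{d}{dt}\Big[\sqrt t\,\big(1-2w(\ln t)\big)\Big].
\]
For large $t_0$, the integral in \eqref{track} is therefore at most $\sqrt n\,(1-2w(\ln n))$. Since $h+1-2w=2-4\varphi-s^{-3}$, we conclude that
\[
R(n)\le B_\varphi(n)-\frac{C\sqrt n}{\sqrt2\,\ln^3n}+O(n^{3/8}),
\]
which is below $B_\varphi(n)$ for all large $n$.
\end{IEEEproof}

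Theorems~\ref{thm:osc} and \ref{thm:ST} show that an admissible bound $B_\varphi$ is attainable if and only if \eqref{ode} is non-oscillatory. To make this explicit, let $\ln_j$ be the $j$-fold iterated logarithm, with $\ln_0s=s$, and let $\Lambda_j(n)=\prod_{i=1}^j\ln_in$.

\begin{Corollary}\label{cor:logs}
Fix an integer $m\ge1$ and $c>0$, and consider the inequality
\begin{align}\label{logs}
R(n)\le\sqrt2\,C\sqrt n\Big(1-\sum_{j=1}^{m-1}\frac1{2\Lambda_j(n)^2}-\frac c{2\Lambda_m(n)^2}\Big).
\end{align}
If $c\le1$, a single anytime strategy satisfies \eqref{logs} for all large $n$ on every instance. If $c>1$, every anytime strategy violates \eqref{logs} for infinitely many $n$ on every instance. In particular, on every instance, the least value of $\limsup R(n)/\sqrt n$ over anytime strategies is $\sqrt2\,C$.
\end{Corollary}
\begin{IEEEproof}
The right-hand side of \eqref{logs} is $B_\varphi(n)$ for the admissible function
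\[
\varphi(s)=\frac14\sum_{j=1}^{m-1}\prod_{i=0}^{j-1}(\ln_is)^{-2}+\frac c4\prod_{i=0}^{m-1}(\ln_is)^{-2}.
\]
For this $\varphi$, equation \eqref{ode} is non-oscillatory if and only if $c\le1$. This is Kneser's criterion \cite{Kneser} for $m=1$, and its iterated-logarithm form \cite{Hille,Hartman48} for $m\ge2$. Theorems~\ref{thm:osc} and \ref{thm:ST} now give the result.
\end{IEEEproof}

\subsection{Discussions}\label{subsec:disc}

The first correction in \eqref{logs} is already obtained with the schedule $\psi(t)=\sqrt t\,(1+1/\ln t)$ for $t\ge2$. For $\lambda(s)=1-s^{-1}-s^{-2}$, we have $(1+1/s)^{-1}\le1-s^{-1}+s^{-2}\le\lambda+2\lambda'$. The integral in \eqref{track} is then at most $\sqrt n\,\lambda(\ln n)$, so
\[
R(n)\le\sqrt2\,C\sqrt n\Big(1-\frac1{2\ln^2n}\Big)+O(n^{3/8}).
\]
This schedule runs slightly ahead of $\sqrt t$, with a relative lead that shrinks over time. The cost of gold tasks at time $n$ depends only on the current lead, while the variance penalty has benefited from the larger leads at earlier times.

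Recording the acceptance of non-gold tasks changes neither $C$ nor the anytime criterion, but it can reduce $D$. If $q_k<\mu_*$, then arm $k$ can be ruled out by its acceptance rate alone. Indeed, for $\iota=1$, the point $(0,1/\kl(q_k,\mu_*))$ is then feasible in \eqref{program}, so $d(\theta_k,\mu_*)\le\Delta_k/\kl(q_k,\mu_*)$. For $\theta_k=(0.9,0.3)$ and $\mu_*=0.49$, this is less than $2.96$, compared with about $4.86$ for $\iota=0$.

\section{Performance Evaluation}\label{sec:eval}

We compare our constants with those of \cite{KT}. The lower bound in \cite[Theorem~1]{KT} has leading constant
\[
C_{\rm KT}=2\sqrt{\beta\mu_*\min_kq_k\sigma_k^2}\le\sqrt{q_*}\,C<C.
\]
The greedy (GR) and uniform-pulling (UR) strategies of \cite{KT} have a parameter $\alpha$. They satisfy $\Gamma(t)=(\kappa+o(1))\sqrt t$, with $\kappa=\alpha^{-1/2}$ and $\kappa=K\alpha^{-1/2}$, respectively. By \eqref{red2}, their leading constants are at least $\mu_*(\kappa+2a/\kappa)$. The $\epsilon$-first strategy has $\Gamma(n)=(K+o(1))\sqrt n$, so by \eqref{red1}, its leading constant is at least $\mu_*(K+a/K)$. Since $a$ ranges over $(0,\infty)$, each of the three strategies exceeds the optimum by an arbitrarily large factor on some instances, for any fixed $\alpha$.

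Table~\ref{tab} evaluates these formulas for two of the settings in \cite{KT}; it is not a simulation. The bound for GR is close to optimal in setting no.~1 because $\alpha=0.1$ is close to $1/(2a)$ there.

\begin{table}[!ht]
\caption{Coefficients of $\sqrt n$ for $K=10$, $\beta=10$ and $\alpha=0.1$, rounded to two decimals. The entries for $\epsilon$-first, GR and UR are lower bounds.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & & \multicolumn{2}{c|}{Known horizon} & \multicolumn{3}{c|}{Anytime}\\
\cline{3-7}
Setting of \cite{KT} & $C_{\rm KT}$ & TC (optimal) & $\epsilon$-first & ST (optimal) & GR & UR\\
\hline
1 & 0.73 & 2.03 & 5.11 & 2.87 & 2.88 & 15.63\\
3 & 1.57 & 2.02 & 6.56 & 2.86 & 3.04 & 20.34\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have sharpened the $\sqrt n$ regret order for task recommendation with gold tasks to expansions with matching upper and lower bounds. The variance penalty forces a regret of $C\sqrt n$. With a known horizon and a unique best category, not knowing the worker adds $(D+o(1))\ln n$. Not knowing the horizon multiplies the leading term by $\sqrt2$, with a negative correction that is governed by the oscillation of a linear differential equation.

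Our results are asymptotic for each fixed instance, and the remainder terms are not uniform as the gaps $\Delta_k$ tend to zero. When the horizon is known and several categories are best, we have bounded the second term by $O(\ln^2n)$ but have not determined it. Bounds that cover nearly tied categories at a given horizon are a natural next step.

\end{document}
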